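\documentclass[aps,prl,twocolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\mc}{\mathcal}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\sh}[1]{\|#1\|_{\mathrm{sh},\mathcal{E}}}

\begin{document}

\title{Labeled Replica Shadows: Auxiliary-Free Estimation of Nonlinear Quantum Properties with Optimal Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Replica shadows predict many nonlinear properties $\tr(O\rho^t)$ of an $n$-qubit state from one data set, but their general guarantee requires $t$ times as many copies as shadows of $\rho$ itself. We show that this overhead can be made additive. For any shadow ensemble, our protocol turns $t$ replicas into an unbiased estimator of $\rho^t$ whose variance is at most $[1+\mc O(1/n)](\sh{O_0}^2/t+\|O\|_\infty^2)$, where $\sh{O_0}$ is the shadow norm of the traceless part of $O$. The leading term is $t$ times smaller than in the known bound. The joint circuit has depth $\mc O(\log nt)$ and uses no auxiliary qubit or feed-forward. We prove that no collective measurement can lower the coefficient $1/t$, even by a constant factor. For $L$ Pauli observables of weight $k$, accuracy $\epsilon$ and failure probability $\delta$, the protocol consumes $\mc O([3^k\log(L/\delta)+t\log(1/\delta)]/\epsilon^2)$ copies. In large systems and at high accuracy, this is optimal in all five parameters, even among adaptive few-copy protocols with biased estimators.
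\end{abstract}
\maketitle

\textit{Introduction---}Expectation values $\tr(O\rho^t)$ on a power of a quantum state are the quantities measured in entanglement spectroscopy \cite{Ekert}, virtual cooling \cite{Cotler} and virtual distillation \cite{Huggins,Koczor}. They call for joint operations on $t$ replicas, since measurements on fewer replicas need exponentially many samples in general \cite{Ye}. Applications also involve many observables at once, which makes it natural to combine replicas with classical shadows \cite{HKP}. The hybrid framework of Zhou and Liu \cite{Hybrid} does so with a control qubit. The auxiliary-free replica shadow (AFRS) protocol of Liu, Li, Yuan, Zhu and Zhou \cite{AFRS} obtains the same variance bound without one.

Both protocols spend $t$ copies on what is essentially one snapshot. Their sample complexity is therefore the \emph{product} of $t$ and the cost of ordinary shadow estimation. Reference~\cite{AFRS} supports the optimality of this scaling by the lower bound $\Omega(t\|O\|_\infty^2/\epsilon^2)$ of Ref.~\cite{CWYZ}. That bound concerns a single observable known in advance, however, and does not say whether $t$ must multiply the shadow norm or the logarithm of the number of observables. A second obstacle is implementation. The joint operation of AFRS has been compiled in depth $\mc O(n)$ for $t=2$, and its systematic compilation for $t>2$ was left open.

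Here we introduce labeled replica shadow (LRS) estimation, which removes both obstacles. Two single-qubit mid-circuit measurements attach a common sign, the label, to the $t$ replicas. Afterwards \emph{every} replica supplies a snapshot of $\rho^t$ in its own random basis. This divides the shadow-norm term in the main theorem of Ref.~\cite{AFRS} by $t$, at logarithmic depth and with no auxiliary qubit. The sample complexity becomes a \emph{sum}: the cost of ordinary shadows of $\rho$ plus the cost of estimating the single number $\tr(\rho^t)$. We then prove matching lower bounds for local observables.

\textit{Shadow and replica shadow estimation---}Let $\rho$ be a state of $n$ qubits and $d=2^n$. In ordinary shadow estimation \cite{HKP}, a unitary $V$ drawn from a tomographically complete ensemble $\mc E$ is followed by a computational-basis measurement with outcome $\mathbf b$. The snapshot is $\hat\rho=\mc M^{-1}(V^\dag\ket{\mathbf b}\bra{\mathbf b}V)$, where $\mc M$ is the measurement channel of $\mc E$. For every input state it satisfies
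\begin{equation}\label{eq:snapshot}
\E\hat\rho=\rho,\quad \tr\hat\rho=1,\quad \E[\tr(O_0\hat\rho)^2]\le\sh{O_0}^2,
\end{equation}
with $O_0=O-\tr(O)\id/d$. For the local Clifford ensemble and a Pauli operator of weight $k$, the squared shadow norm equals $3^k$.

AFRS applies one common $V$ to $t$ replicas and then measures them in an eigenbasis of the cyclic shift. Theorem~1 of Ref.~\cite{AFRS} gives an unbiased estimator of $\tr(O\rho^t)$ with
\begin{equation}\label{eq:AFRS}
\Var_{\rm AFRS}\le\sh{O_0}^2+\|O\|_\infty^2 .
\end{equation}
The same work refines this estimator by averaging the $t$ outcomes, as in multi-shot shadows \cite{Thrifty,Multishot}. The refinement gains a factor $t$ in special cases, such as unitary 4-designs, but the common basis prevents a general gain. For local Clifford unitaries, $\rho=\ket0\bra0^{\otimes n}$ and $O=Z_1\cdots Z_k$, both AFRS estimators equal $3^k$ with probability $3^{-k}$ and vanish otherwise. Their variance is $3^k-1$ for every $t$.

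\textit{Framework of LRS---}To allow independent bases, we perform the joint operation first and the random rotations last. The joint operation must then leave all replicas available. Index the replicas by $a\in\mathbb Z_t$, and let $R_1$ and $R_2$ permute them according to $a\mapsto-a$ and $a\mapsto1-a$. Each is a layer of disjoint swaps, and their product is the cyclic shift, a factorization also used in Ref.~\cite{Quek}. The projective measurement of a Hermitian unitary $R$ has projectors $\Pi_\pm=(\id\pm R)/2$. Weighting its two branches by the outcome gives the map
\begin{equation}\label{eq:J}
\mc J_R(X):=\sum_{r=\pm1}r\,\Pi_rX\Pi_r=\tfrac12(RX+XR).
\end{equation}

\begin{observation}\label{ob:marginal}
Each of the $t$ single-replica marginals of $\mc J_{R_2}\big(\mc J_{R_1}(\rho^{\otimes t})\big)$ equals $\rho^t$.
\end{observation}

A swap layer cannot be measured by rotating it onto one of the data qubits, because its two eigenspaces have different dimensions. We get around this by using the linearity of Eq.~\eqref{eq:J} in $R$. Fix an integer $1\le\ell\le n$. Lemma~\ref{lem:compile} in END MATTER provides random Hermitian unitaries $\tilde R_1,\tilde R_2$ with $\gamma_i\,\E\tilde R_i=R_i$, where the constants obey
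\begin{equation}\label{eq:gamma}
1\le\gamma:=\gamma_1\gamma_2\le\left(\frac{2^\ell+1}{2^\ell-1}\right)^2 .
\end{equation}
Each $\tilde R_i$ is either the identity or has the form $U^\dag X_qU$, with $X_q$ the Pauli $X$ on a data qubit $q$ and $U$ a shallow circuit. It is measured by applying $U$, measuring $X_q$, and applying $U^\dag$.

In the experimental stage of LRS, we draw $\tilde R_1$ and $\tilde R_2$ independently and measure them in this order on $\rho^{\otimes t}$, with outcomes $r_1,r_2\in\{\pm1\}$. We then take an ordinary snapshot $\hat\rho_a$ of each replica, using independent unitaries $V_a\in\mc E$. In the post-processing stage, we multiply the snapshots by the label $f:=\gamma r_1r_2$ and average them.

\begin{theorem}\label{th:main}
Let $t\ge2$ and $1\le\ell\le n$, and let $\mc E$ be any tomographically complete ensemble. From one run of LRS, the estimator
\begin{equation}\label{eq:estimator}
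\widehat{\rho^t}:=\frac ft\sum_{a\in\mathbb Z_t}\hat\rho_a
\end{equation}
satisfies $\E\widehat{\rho^t}=\rho^t$. For every observable $O$, the variance of $\widehat{o_t}=\tr(O\widehat{\rho^t})$ obeys
\begin{equation}\label{eq:main}
\Var(\widehat{o_t})\le\gamma^2\left(\frac{\sh{O_0}^2}{t}+\|O\|_\infty^2\right).
\end{equation}
The circuit preceding the snapshots acts only on the $nt$ data qubits. It consists of $\mc O(nt+\ell^2)$ Clifford and Toffoli gates in depth $\mc O(\ell+\log nt)$, together with at most two single-qubit measurements. It needs no reset or feed-forward.
\end{theorem}

The choice $\ell=\lceil\log_2(n+1)\rceil$ gives $\gamma=1+\mc O(1/n)$ at depth $\mc O(\log nt)$. The choice $\ell=n$ gives $\gamma=1+\mc O(2^{-n})$ at depth $\mc O(n+\log t)$. In the example following Eq.~\eqref{eq:AFRS}, the variance falls from $3^k-1$ to at most $\gamma^2(3^k/t+1)$. Depth is counted with all-to-all connectivity, and a measured qubit is assumed to remain in the observed eigenstate.

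\textit{Estimating a collection of observables---}The second term in Eq.~\eqref{eq:main} reflects the fluctuation of the label, which is shared by all observables. It therefore has to be controlled only once.

\begin{corollary}\label{co:many}
Let $O_1,\dots,O_L$ satisfy $\|O_l\|_\infty\le1$ and $\sh{O_{l,0}}^2\le v$, where $v\ge1$. For $0<\epsilon,\delta\le1/2$, LRS runs and ordinary snapshots on a total of
\begin{equation}\label{eq:many}
N=\mc O\!\left(\frac{v\log(L/\delta)+t\log(1/\delta)}{\epsilon^2}\right)
\end{equation}
copies determine all $\tr(O_l\rho^t)$ to accuracy $\epsilon$ with probability at least $1-\delta$. The observables may be revealed after the measurements.
\end{corollary}

The corresponding cost of Refs.~\cite{Hybrid,AFRS} is $\mc O(tv\log(L/\delta)/\epsilon^2)$. At constant confidence, Eq.~\eqref{eq:many} shows that any power up to $t\sim v\log L$ is obtained within a constant factor of the usual cost for $t=1$.

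\textit{Optimality of LRS---}Let $\mc P_k$ be the set of $n$-qubit Pauli operators of weight exactly $k\ge1$. Put $c_k=3$ for $k\le8$ and $c_k=1$ for $k\ge9$. Below, $C$ denotes a sufficiently large absolute constant. Our first lower bound allows any measurement, with any number of auxiliary qubits.

\begin{theorem}\label{th:variance}
Let $t\ge2$. Suppose that a joint measurement on $N$ copies yields estimators $\hat o_P$ with $\E\hat o_P=\tr(P\rho^t)$ for all $P\in\mc P_k$ and all states $\rho$. If $\xi:=3^kN\sqrt{k/n}\le1$, then
\begin{equation}\label{eq:lowervar}
\sup_{\rho,P}\Var(\hat o_P)\ge\max\left\{(1-C\xi)\frac{3^k}{c_kN},\ \frac{t}{16N}\right\}.
\end{equation}
\end{theorem}

Take $N=t$ and $k\ge9$, and let $n\to\infty$. By Theorems~\ref{th:main} and \ref{th:variance}, the best worst-case variance of an unbiased $t$-replica estimator lies between $3^k/t$ and $3^k/t+1$. Since $k$ is arbitrary, no bound $\alpha\sh{O_0}^2+\beta\|O\|_\infty^2$ with $\alpha<1/t$ and $\beta$ depending only on $t$ can hold for all $n$ and all ensembles.

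The second lower bound drops unbiasedness. An \emph{$s$-replica protocol} measures at most $s$ fresh copies jointly in each round and keeps only classical information between rounds. Each measurement is arbitrary and may depend on earlier outcomes. The list of observables is revealed after the last round.

\begin{theorem}\label{th:samples}
Let $s\ge t\ge2$, $0<\delta\le1/10$, $0<\epsilon\le3^{-k/2}/(15s)$ and
\begin{equation}\label{eq:largen}
n\ge C\left(k9^ks^2+kL+\log\frac1{\epsilon\delta}\right).
\end{equation}
Suppose that an $s$-replica protocol uses at most $N$ copies and, for every $\rho$ and every list $P_1,\dots,P_L\in\mc P_k$, estimates all $\tr(P_l\rho^t)$ to accuracy $\epsilon$ with probability at least $1-\delta$. Then
\begin{equation}\label{eq:lowersamples}
N=\Omega\!\left(\frac{3^k\log(L/\delta)+t\log(1/\delta)}{\epsilon^2}\right).
\end{equation}
\end{theorem}

This matches Corollary~\ref{co:many} with $v=3^k$, up to an absolute constant.

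We now compare these results with earlier work. First, multiplying one snapshot by a swap-test outcome is the idea of Ref.~\cite{Hybrid}, and a known observable is averaged over replicas in Refs.~\cite{Cotler,Huggins,CWYZ}. LRS builds on both ideas. What it adds is the independent randomization of all replicas, its auxiliary-free realization, and the additive cost. Second, the local variant of AFRS \cite{AFRS} has depth independent of $n$, but its cost is multiplied by the number $K$ of support patterns. Covering all of $\mc P_k$ takes $K\ge\binom{n-1}{k-1}$, and LRS has no such factor. Third, Ref.~\cite{PRVD} estimates all Pauli moments of $\rho^t$ from $\mc O(t[n+\log(1/\delta)]/\epsilon^4)$ copies with an adaptive protocol that is not computationally efficient in general. That bound is preferable for high weights, but it exceeds Eq.~\eqref{eq:many} throughout the range of Theorem~\ref{th:samples}. Shadow tomography \cite{JHL,PGST} is a different task, in which the measurement may depend on the observables.

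Last, the general lower bound of Ref.~\cite{CGZ} for linear properties leaves room for an $s$-fold advantage of $s$-copy measurements. The bound of Ref.~\cite{Yu} for local marginals covers joint measurements but has no factor $3^k$. Theorems~\ref{th:variance} and \ref{th:samples} keep the full factor $3^k$. An analogous absence of few-copy advantage at high accuracy is known for the set of all Pauli operators \cite{CGY}.

\textit{Discussions---}We have shown that the power $t$ and the shadow norm contribute additively to the cost of nonlinear shadow estimation, and that a logarithmic-depth circuit on the replicas alone attains this cost. Our optimality statements concern the ensemble-independent bound and local observables in large systems. They do not extend to every class of observables. For example, collective measurements on pure states do better for observables of bounded Hilbert-Schmidt norm \cite{GPS}. It remains open whether such gains are available to shallow auxiliary-free circuits, what the sharp constants $c_k$ are for $k\le8$, and how far the conditions on $n$ can be relaxed.

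\begin{thebibliography}{99}
\bibitem{Ekert} A. K. Ekert \emph{et al.}, Phys. Rev. Lett. \textbf{88}, 217901 (2002).
\bibitem{Cotler} J. Cotler \emph{et al.}, Phys. Rev. X \textbf{9}, 031013 (2019).
\bibitem{Huggins} W. J. Huggins \emph{et al.}, Phys. Rev. X \textbf{11}, 041036 (2021).
\bibitem{Koczor} B. Koczor, Phys. Rev. X \textbf{11}, 031057 (2021).
\bibitem{Ye} Q. Ye, Z. Liu, and D.-L. Deng, arXiv:2509.24000.
\bibitem{HKP} H.-Y. Huang, R. Kueng, and J. Preskill, Nat. Phys. \textbf{16}, 1050 (2020).
\bibitem{Hybrid} Y. Zhou and Z. Liu, npj Quantum Inf. \textbf{10}, 62 (2024).
\bibitem{AFRS} Q. Liu, Z. Li, X. Yuan, H. Zhu, and Y. Zhou, Phys. Rev. Lett. \textbf{136}, 100602 (2026); arXiv:2407.20865.
\bibitem{CWYZ} K. Chen, Q. Wang, Z. Yu, and Z. Zhang, IEEE Trans. Inf. Theory \textbf{72}, 6740 (2026); arXiv:2505.16715.
\bibitem{Thrifty} J. Helsen and M. Walter, Phys. Rev. Lett. \textbf{131}, 240602 (2023).
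\bibitem{Multishot} Y. Zhou and Q. Liu, Quantum \textbf{7}, 1044 (2023).
\bibitem{Quek} Y. Quek, E. Kaur, and M. M. Wilde, Quantum \textbf{8}, 1220 (2024).
\bibitem{PRVD} S.-Y. Chen, C. Zheng, K. Wang, and M.-C. Chen, arXiv:2609.24132.
\bibitem{JHL} F. G. Jeronimo, Q. Huang, and L. Liu, arXiv:2608.06345.
\bibitem{PGST} S. Grewal, A. Pelecanos, J. Spilecki, E. Tang, and J. Wright, arXiv:2610.06781.
\bibitem{CGZ} S. Chen, W. Gong, and S. Zhou, arXiv:2602.04952.
\bibitem{Yu} N. Yu, arXiv:2009.04610.
\bibitem{CGY} S. Chen, W. Gong, and Q. Ye, in \emph{Proc. FOCS 2024}, p.~1086; arXiv:2404.19105.
\bibitem{GPS} D. Grier, H. Pashayan, and L. Schaeffer, Quantum \textbf{8}, 1373 (2024).
\bibitem{Barenco} A. Barenco \emph{et al.}, Phys. Rev. A \textbf{52}, 3457 (1995).
\bibitem{LKS} G. H. Low, V. Kliuchnikov, and L. Schaeffer, Quantum \textbf{8}, 1375 (2024).
\bibitem{Oszmaniec} M. Oszmaniec, L. Guerini, P. Wittek, and A. Ac\'in, Phys. Rev. Lett. \textbf{119}, 190501 (2017).
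\bibitem{BRS} B. Barak, P. Raghavendra, and D. Steurer, in \emph{Proc. FOCS 2011}, p.~472.
\bibitem{BH} F. G. S. L. Brand\~ao and A. W. Harrow, Commun. Math. Phys. \textbf{342}, 47 (2016).
\bibitem{Dankert} C. Dankert, R. Cleve, J. Emerson, and E. Livine, Phys. Rev. A \textbf{80}, 012304 (2009).
\bibitem{MR} D. Maslov and M. Roetteler, IEEE Trans. Inf. Theory \textbf{64}, 4729 (2018).
\bibitem{TWZ} E. Tang, J. Wright, and M. Zhandry, arXiv:2510.07622.
\bibitem{PSTW} A. Pelecanos, J. Spilecki, E. Tang, and J. Wright, arXiv:2511.15806.
\bibitem{CCHL} S. Chen, J. Cotler, H.-Y. Huang, and J. Li, in \emph{Proc. FOCS 2021}, p.~574.
\bibitem{Bombieri} B. Beauzamy, E. Bombieri, P. Enflo, and H. L. Montgomery, J. Number Theory \textbf{36}, 219 (1990).
\end{thebibliography}

\section*{END MATTER}

\textit{Circuit compilation of the swap layers---}The following lemma supplies the operators $\tilde R_1$ and $\tilde R_2$ of the main text.

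\begin{lemma}\label{lem:compile}
Let $R$ be a product of swaps of disjoint pairs of replicas, and let $1\le\ell\le n$. There are a random Hermitian unitary $\tilde R$ and a constant $1\le\gamma_R\le(2^\ell+1)/(2^\ell-1)$ with the following properties.

(i) $\gamma_R\,\E\tilde R=R$.

(ii) Each value of $\tilde R$ is $\id$ or $U^\dag X_qU$, where $U$ is a circuit on the data qubits with $\mc O(nt+\ell^2)$ Clifford and Toffoli gates and depth $\mc O(\ell+\log nt)$.

(iii) The number $B$ of replicas on which $R\tilde R$ acts nontrivially satisfies $\E B^2\le100$.
\end{lemma}

The unequal eigenspaces of a swap are caused by its fixed points $\ket{\mathbf a,\mathbf a}$. On one block of about $\ell$ qubit pairs, we pair up these fixed points with each other. The modified swap is traceless, and a ladder of Toffoli gates rotates it onto one qubit. That qubit then controls the remaining swaps, which takes logarithmic depth with the borrowed-qubit technique of Refs.~\cite{Barenco,LKS}. A Clifford twirl turns the error of the modification into a multiple of the identity on the block. We cancel this error exactly by occasionally skipping the block and modifying the next one. The exchange of auxiliary systems for classical randomness is in the spirit of Ref.~\cite{Oszmaniec}.

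\textit{Information bound for local observables---}Both lower bounds rest on one inequality. Write $P^{(a)}$ for the operator $P$ on replica $a$, and $A_P=\sum_aP^{(a)}$.

\begin{lemma}\label{lem:info}
Let $\omega_x$ be a random state of $s$ replicas of $n$ qubits. Assume that every two-replica marginal of $\E_x\omega_x$ is at most $2\,\id/d^2$, and that $\xi=3^ks\sqrt{k/n}\le1$. For $P$ uniform in $\mc P_k$ and independent of $x$,
\begin{equation}\label{eq:info}
\mc I:=\E_{x,P}\big[\tr(\omega_xA_P)^2\big]\le(1+C\xi)\,\frac{c_k\,s}{3^k}.
\end{equation}
\end{lemma}

When the $\omega_x$ are the normalized elements of a measurement, $\mc I$ is its average Fisher information about a Pauli coefficient at the maximally mixed state. Independent random Pauli measurements attain $\mc I=s/3^k$. For $k\ge9$ and $n\to\infty$, no entangled measurement does better. The proof first uses correlation rounding \cite{BRS,BH} to replace $k$-site correlations by products of Bloch vectors. It then shows that Bloch vectors in different replicas can be aligned only by making them shorter. For $k\ge9$, the loss in length outweighs the gain in alignment.

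\textit{Application in virtual distillation---}Suppose that $\tr(\rho^t)\ge\lambda$ for a known $\lambda>0$, and that the ratios $\tr(O_l\rho^t)/\tr(\rho^t)$ are wanted to accuracy $\epsilon\le1$. We add $\id$ to the list and apply Corollary~\ref{co:many} with accuracy $\lambda\epsilon/4$. Each ratio is then off by at most $(\lambda\epsilon/2)/(3\lambda/4)<\epsilon$. For the terms of a transverse-field Ising Hamiltonian, the example of Ref.~\cite{AFRS}, one has $v=9$ and $L=\mc O(n)$. At constant confidence, the cost falls from $\mc O(t\log n/(\lambda\epsilon)^2)$ to $\mc O((t+\log n)/(\lambda\epsilon)^2)$. The new bound continues to hold when all two-body correlators are requested, at any distance.

\onecolumngrid
\newpage
\setcounter{secnumdepth}{2}
\setcounter{equation}{0}
\setcounter{lemma}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\begin{center}\textbf{\large Supplemental Material}\end{center}

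Logarithms are natural unless a base is shown. Sums over measurement outcomes are to be read as integrals when the outcomes are continuous.

\section{Proofs of Observation 1 and Theorem 1 in the main text}

\subsection{Proof of Observation 1}

The product $S=R_2R_1$ is the cyclic shift $a\mapsto a+1$. Since $\rho^{\otimes t}$ commutes with every permutation of the replicas,
\begin{equation}
\mc J_{R_2}\big(\mc J_{R_1}(\rho^{\otimes t})\big)=\mc J_{R_2}(R_1\rho^{\otimes t})=\tfrac12(S+S^{-1})\rho^{\otimes t}.
\end{equation}
The claim follows from the identity $\tr(O^{(a)}S^{\pm1}\rho^{\otimes t})=\tr(O\rho^t)$, which holds for every $O$ and every replica $a$.

\subsection{Proof of Theorem 1}

The statements about the circuit follow from Lemma~\ref{lem:compile}(ii). Let $\omega$ be the normalized state after the two mid-circuit measurements. It is a function of the record $z=(\tilde R_1,\tilde R_2,r_1,r_2)$. By Eq.~\eqref{eq:J}, the independence of $\tilde R_1$ and $\tilde R_2$, and Lemma~\ref{lem:compile}(i),
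\begin{equation}
\E[f\omega]=\gamma_1\gamma_2\,\E\,\mc J_{\tilde R_2}\big(\mc J_{\tilde R_1}(\rho^{\otimes t})\big)=\mc J_{R_2}\big(\mc J_{R_1}(\rho^{\otimes t})\big).
\end{equation}
Given $z$, the mean of $\hat\rho_a$ is the marginal of $\omega$ on replica $a$. Observation~\ref{ob:marginal} thus gives $\E[f\hat\rho_a]=\rho^t$ for each $a$, which proves unbiasedness. Taking the trace also gives $\E f=\tr(\rho^t)$.

Put $\hat o_a=\tr(O\hat\rho_a)$. By Eq.~\eqref{eq:snapshot}, its conditional variance is at most $\sh{O_0}^2$, so $\E[\hat o_a^2|z]\le\sh{O_0}^2+\|O\|_\infty^2$. For $a\ne b$, the unitaries $V_a$ and $V_b$ are independent, so the measurement channel on the two replicas is $\mc M\otimes\mc M$. Hence $\E[\hat\rho_a\otimes\hat\rho_b|z]$ is the two-replica marginal of $\omega$, and
\begin{equation}
\E[\hat o_a\hat o_b|z]=\tr(\omega\,O^{(a)}O^{(b)})\le\|O\|_\infty^2 .
\end{equation}
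Since $f^2=\gamma^2$, we conclude that
\begin{equation}
\Var(\widehat{o_t})\le\frac{\gamma^2}{t^2}\sum_{a,b}\E[\hat o_a\hat o_b]\le\gamma^2\left(\frac{\sh{O_0}^2}{t}+\|O\|_\infty^2\right).
\end{equation}

\section{Proof of Lemma 1 in END MATTER}

If $R=\id$, take $\tilde R=\id$ and $\gamma_R=1$. Otherwise, for each swapped pair of replicas, divide its $n$ qubit pairs into blocks of sizes between $\ell$ and $2\ell-1$. Then $R=F_1\otimes\cdots\otimes F_J$, where $F_j$ swaps two registers of dimension $D_j\ge2^\ell$.

\subsection{A single block}

Let $F$ swap two $m$-qubit registers, and put $D=2^m$ and $\mathbf e=10\cdots0$. Define
\begin{equation}
F'\ket{\mathbf a,\mathbf b}=
\begin{cases}
\ket{\mathbf b,\mathbf a},&\mathbf a\ne\mathbf b,\\
\ket{\mathbf a\oplus\mathbf e,\mathbf a\oplus\mathbf e},&\mathbf a=\mathbf b .
\end{cases}
\end{equation}
This is a Hermitian unitary with $\tr F'=0$ and $\tr(FF')=D^2-D$. Let $\tilde F=(W\otimes W)^\dag F'(W\otimes W)$ for a uniformly random $m$-qubit Clifford unitary $W$. The Clifford group is a unitary 2-design \cite{Dankert}, so $\E\tilde F$ is a linear combination of $\id$ and $F$. The two traces fix the coefficients, giving $\E\tilde F=(DF-\id)/(D+1)$. Equivalently,
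\begin{equation}\label{eq:block}
F=\frac{D+1}{D}\,\E\tilde F+\frac1D\,\id .
\end{equation}

We next rotate $F'$ onto one qubit. A layer of CNOT gates replaces $\mathbf b$ by $\mathbf c=\mathbf a\oplus\mathbf b$. In these coordinates, $F'$ maps $(\mathbf a,\mathbf c)$ to $(\mathbf a\oplus\mathbf c',\mathbf c)$, where $\mathbf c'=\mathbf c$ if $\mathbf c\ne\mathbf0$ and $\mathbf c'=\mathbf e$ otherwise. Apply the following three sequences of Toffoli gates, the first two with one negated control.
\begin{enumerate}
\item Set $a_j\leftarrow a_j\oplus(1\oplus c_j)a_{j+1}$ for $j=m-1,\dots,1$.
\item Repeat the same gates for $j=2,\dots,m-1$, which restores $a_2,\dots,a_{m-1}$.
\item Set $a_j\leftarrow a_j\oplus c_ja_1$ for $j=2,\dots,m$.
\end{enumerate}
For fixed $\mathbf c$, these gates apply an invertible $\mathbb F_2$-linear map $\Lambda_{\mathbf c}$ to $\mathbf a$. The first two sequences replace $a_1$ by $\bigoplus_jh_ja_j$, where $h_j=\prod_{i<j}(1\oplus c_i)$. Exactly one index $j$ has $h_jc'_j=1$, and $c'_j=c_j$ for all $j\ge2$. Therefore $\Lambda_{\mathbf c}\mathbf c'=\mathbf e$ for every $\mathbf c$. The circuit thus conjugates $F'$ into $X_q$, where $q$ is the qubit holding $a_1$.

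This circuit has $\mc O(m)$ gates. Every $m$-qubit Clifford unitary has an auxiliary-free circuit of depth $\mc O(m)$ and size $\mc O(m^2)$ \cite{MR}. Hence $U_0\tilde FU_0^\dag=X_q$ for a circuit $U_0$ of that depth and size.

\subsection{All blocks}

Put $w_0=1$ and $w_j=1/(D_1\cdots D_j)$. Apply Eq.~\eqref{eq:block} to $F_1$, then to $F_2$ in the resulting identity term, and so on. This yields
\begin{equation}\label{eq:expansion}
R=\sum_{j=1}^J(w_{j-1}+w_j)\,\E\big[\id\otimes\tilde F_j\otimes F_{>j}\big]+w_J\,\id,
\qquad F_{>j}:=F_{j+1}\otimes\cdots\otimes F_J .
\end{equation}
The coefficients are positive, and their sum is
\begin{equation}
\gamma_R=1+2\sum_{j=1}^Jw_j\le1+\frac{2}{2^\ell-1}=\frac{2^\ell+1}{2^\ell-1}.
\end{equation}
Define $\tilde R$ by choosing a term of Eq.~\eqref{eq:expansion} with probability proportional to its coefficient, and then drawing its Clifford unitary. This proves (i).

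Assign the index $J$ also to the final term. The chosen index equals $j$ with probability at most $4\cdot2^{-j}$. In that case $R\tilde R$ acts only on the first $j$ blocks, and thus on at most $2j$ replicas. So $\E B^2\le16\sum_{j\ge1}j^22^{-j}=96$, which proves (iii).

For (ii), let $U_1=\ket0\bra0_q\otimes\id+\ket1\bra1_q\otimes F_{>j}$. Since $F_{>j}^2=\id$, we have $U_1(X_q\otimes F_{>j})U_1^\dag=X_q$. Hence $\tilde R=U^\dag X_qU$ with $U=U_1U_0$.

It remains to implement $U_1$, which is a product of $p\le nt/2$ disjoint qubit swaps with the common control $q$. The case $p\le1$ is immediate. For $p\ge2$, split the qubit pairs into groups of sizes $\lceil p/2\rceil$ and $\lfloor p/2\rfloor$, and treat the groups in turn. Each pair $i$ of the active group borrows a distinct qubit from the other group, which is possible because $2\lfloor p/2\rfloor\ge\lceil p/2\rceil$. On a basis state, let $y_i$ be the value of the borrowed qubit and $y_0$ the value of $q$. Perform the following twice: swap each pair $i$ controlled on its borrowed qubit, and then add $y_0$ to all borrowed qubits. Pair $i$ is swapped $y_i+(y_i\oplus y_0)\equiv y_0\pmod2$ times, and each $y_i$ is restored.

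The controlled swaps act in parallel, and each consists of one Toffoli and two CNOT gates. For the addition, let $\Lambda$ be a binary tree of CNOT gates on the borrowed qubits that maps $10\cdots0$ to $11\cdots1$. Applying $\Lambda^{-1}$, a CNOT from $q$ to the first borrowed qubit, and $\Lambda$ adds $y_0$ to every $y_i$. Thus $U_1$ has depth $\mc O(\log nt)$ and size $\mc O(nt)$, which proves (ii).

\section{Proof of Corollary 1 in the main text}

Any value of $\ell$ may be used, since $\gamma\le9$.

\subsection{A centered second moment}

For an observable $O$ in the list, put $\mu=\tr(O\rho)$ and $\bar o=t^{-1}\sum_a\hat o_a$. We claim that
\begin{equation}\label{eq:centered}
\E\big[f^2(\bar o-\mu)^2\big]\le\frac{C_1v}{t}
\end{equation}
for an absolute constant $C_1$.

Because $f^2=\gamma^2$, the outcomes $r_1,r_2$ can be ignored. Each mid-circuit measurement then acts as $X\mapsto(X+\tilde R_iX\tilde R_i)/2$. Given $\tilde R_1$ and $\tilde R_2$, the state is the uniform mixture of $\rho^{\otimes t}$ conjugated by $\id$, $\tilde R_1$, $\tilde R_2$ and $\tilde R_2\tilde R_1$. Write $\tilde R_i=R_i(R_i\tilde R_i)$ and move the permutations $R_i$ to the right, where they leave $\rho^{\otimes t}$ invariant. Each of the four states becomes $T\rho^{\otimes t}T^\dag$, with $T$ a unitary on at most $B_1+B_2$ replicas. By Lemma~\ref{lem:compile}(iii), $\E(B_1+B_2)^2\le400$.

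In such a state, the variables $\hat o_a-\mu$ of the untouched replicas have mean zero and variance at most $v$. They are independent of each other and of the remaining variables. Each remaining variable equals $\tr(O_0\hat\rho_a)-\tr(O_0\rho)$, so its second moment is at most $4v$ by Eq.~\eqref{eq:snapshot}. Therefore $\E(\bar o-\mu)^2\le(tv+1600v)/t^2$, which gives Eq.~\eqref{eq:centered}.

\subsection{The estimation procedure}

We use the median-of-means guarantee \cite{HKP}. For a variable of variance at most $\nu$, the median of $r$ means of $\lceil34\nu/\epsilon^2\rceil$ independent samples each has error at most $\epsilon$, except with probability $2e^{-r/2}$. The procedure has three steps. Each uses fresh copies and is allowed failure probability $\delta/3$.

First, $\mc O(v\log(L/\delta)/\epsilon^2)$ ordinary snapshots give numbers $\hat\mu_l\in[-1,1]$ with $|\hat\mu_l-\mu_l|\le\epsilon/4$ for all $l$.

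Second, let $p_t=\tr(\rho^t)=\E f$. By Hoeffding's inequality, the mean label $\hat p$ of $\mc O(\log(1/\delta)/\epsilon^2)$ LRS runs satisfies $|\hat p-p_t|\le\epsilon/4$. This uses $\mc O(t\log(1/\delta)/\epsilon^2)$ copies.

Third, regard the $\hat\mu_l$ as fixed and write
\begin{equation}
\tr(O_l\rho^t)=\hat\mu_lp_t+\zeta_l,\qquad\zeta_l:=\E[f(\bar o_l-\hat\mu_l)].
\end{equation}
If $C_1v/t\le\epsilon^2/16$, then $|\zeta_l|\le\sqrt{C_1v/t}+p_t|\mu_l-\hat\mu_l|\le\epsilon/2$, and we set $\hat\zeta_l=0$. Otherwise $\epsilon^2=\mc O(v/t)$, and Eq.~\eqref{eq:centered} gives $\E[f^2(\bar o_l-\hat\mu_l)^2]=\mc O(v/t)$. The median of $\mc O(\log(L/\delta))$ batch means then yields $\hat\zeta_l$ within $\epsilon/2$ of $\zeta_l$ for all $l$. Each batch has $\mc O(1+v/(t\epsilon^2))$ runs, and so uses $\mc O(t+v/\epsilon^2)=\mc O(v/\epsilon^2)$ copies.

In both cases, $\hat\mu_l\hat p+\hat\zeta_l$ has error at most $3\epsilon/4$. The measurements depend on the list only through $v$ and $L$, and their total cost is given by Eq.~\eqref{eq:many}.

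\section{Proof of Lemma 2 in END MATTER}

A \emph{site} $i\in\{1,\dots,n\}$ consists of the $i$-th qubit of each of the $s$ replicas. We write $\sigma^a_{i\alpha}$, $\alpha=1,2,3$, for the Pauli matrices at site $i$ in replica $a$. For a random real tensor $T$, let $|T|$ be its Euclidean norm and $\|T\|_{L^2}=(\E|T|^2)^{1/2}$.

\subsection{Reduction to Bloch vectors}

Draw a uniformly random ordering $i_1,\dots,i_n$ of the sites. Measure every qubit of $\omega_x$ along an independent uniformly random Pauli axis. For the qubit at site $i_j$ in replica $a$, record the axis $\alpha$ and the outcome $\pm1$ as the vector $w^a_j=\pm3e_\alpha\in\mathbb R^3$. Let $\mc F_m$ be the $\sigma$-algebra generated by $x$, the ordering, and all $w^a_j$ with $j\le m$.

Put $T_m=\sum_aw^a_{m+1}\otimes\cdots\otimes w^a_{m+k}$. The entries of $\E[T_m|\mc F_0]$ are the numbers $\tr(\omega_xA_P)$ for the $3^k$ Pauli operators with support $\{i_{m+1},\dots,i_{m+k}\}$. By Jensen's inequality, for every $m\le n-k$,
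\begin{equation}\label{eq:jensen}
\sqrt{3^k\mc I}=\big\|\E[T_m|\mc F_0]\big\|_{L^2}\le\big\|\E[T_m|\mc F_m]\big\|_{L^2}.
\end{equation}

For $j>m$, let $u^a_j(m)=\E[w^a_j|\mc F_m]$. This is a Bloch vector of the conditional state, so its length is at most one. By the symmetry of the ordering, $\phi_a(m):=\E|u^a_j(m)|^2\in[0,1]$ does not depend on $j>m$. Orthogonality of martingale increments gives
\begin{equation}\label{eq:martingale}
\E|u^a_j(m')-u^a_j(m)|^2=\phi_a(m')-\phi_a(m)\qquad(m\le m'<j).
\end{equation}
In particular, $\phi_a$ is nondecreasing. Let $Q=\lfloor n/(2k)\rfloor$. Since $\xi\le1$, we have $Q\ge n/(4k)$. By the pigeonhole principle, some $m\in\{0,k,\dots,(Q-1)k\}$ satisfies
\begin{equation}
\sum_a\Delta_a\le\frac sQ,\qquad\Delta_a:=\phi_a(m+k)-\phi_a(m).
\end{equation}
Fix this $m$ and abbreviate $u^a_j=u^a_j(m)$. We have the telescoping identity
\begin{equation}
\bigotimes_{j=1}^kw^a_{m+j}-\bigotimes_{j=1}^ku^a_{m+j}
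=\sum_{j=1}^k\Big(\bigotimes_{h<j}w^a_{m+h}\Big)\otimes\big(w^a_{m+j}-u^a_{m+j}\big)\otimes\Big(\bigotimes_{h>j}u^a_{m+h}\Big).
\end{equation}
Conditioning the $j$-th summand on $\mc F_{m+j-1}$ replaces $w^a_{m+j}$ by $u^a_{m+j}(m+j-1)$. By Eq.~\eqref{eq:martingale}, the result has $L^2$ norm at most $3^{j-1}\sqrt{\Delta_a}$. Further conditioning on $\mc F_m$ does not increase this norm. Summing over $j$ and $a$ gives
\begin{equation}\label{eq:rounding}
\Big\|\E[T_m|\mc F_m]-\sum_a\bigotimes_{j=1}^ku^a_{m+j}\Big\|_{L^2}\le\frac{3^k}2\sum_a\sqrt{\Delta_a}\le\frac{3^ks}{2\sqrt Q}\le\xi .
\end{equation}

Now condition on $x$, on the sites $i_1,\dots,i_m$, and on their records. Let $\langle\cdot\rangle$ denote expectation in the conditional state, and let $\E_i$ denote the average over the $n'=n-m\ge n/2$ remaining sites. Define two real symmetric $s\times s$ matrices by
\begin{equation}
G_{ab}=\E_i\sum_\alpha\langle\sigma^a_{i\alpha}\rangle\langle\sigma^b_{i\alpha}\rangle,\qquad
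\Gamma_{ab}=\E_i\sum_\alpha\langle\sigma^a_{i\alpha}\sigma^b_{i\alpha}\rangle .
\end{equation}
The sites $i_{m+1},\dots,i_{m+k}$ are a uniform sample of the remaining sites without replacement. Sampling with replacement changes their law by at most $k^2/n$ in total variation. Since $|u^a_j\cdot u^b_j|\le1$,
\begin{equation}\label{eq:gram}
\Big\|\sum_a\bigotimes_{j=1}^ku^a_{m+j}\Big\|_{L^2}^2=\sum_{a,b}\E\prod_{j=1}^k\big(u^a_{m+j}\cdot u^b_{m+j}\big)\le\E\sum_{a,b}(G_{ab})^k+\frac{2s^2k^2}{n}.
\end{equation}

\subsection{Bounds on the Gram matrix}

Let $\eta=\|\Gamma-3\id\|_\infty$. The diagonal entries of $\Gamma$ equal 3. For $a\ne b$, we have $\Gamma_{ab}=\langle H_{ab}\rangle$, where $H_{ab}$ is a sum of $3n'$ distinct Pauli operators with coefficients $1/n'$. The normalized trace of $H_{ab}^2$ is therefore $3/n'$. For fixed $i_1,\dots,i_m$, the conditional states average to the marginal of $\E_x\omega_x$ on the remaining sites. The hypothesis on two-replica marginals then gives $\E\Gamma_{ab}^2\le\E\langle H_{ab}^2\rangle\le6/n'$. Bounding the operator norm by the Frobenius norm, we find
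\begin{equation}\label{eq:eta}
\E\eta^2\le12s^2/n\le4\xi^2 .
\end{equation}

For a real unit vector $y\in\mathbb R^s$, put $Y_{i\alpha}=\sum_by_b\sigma^b_{i\alpha}$. Then
\begin{equation}\label{eq:order}
0\le y^TGy=\E_i\sum_\alpha\langle Y_{i\alpha}\rangle^2\le\E_i\sum_\alpha\langle Y_{i\alpha}^2\rangle=y^T\Gamma y\le3+\eta .
\end{equation}
Also $g_a:=G_{aa}\le1$ and $|G_{ab}|\le\sqrt{g_ag_b}$. It follows that
\begin{equation}\label{eq:allk}
\sum_{a,b}(G_{ab})^k\le(3+\eta)s\qquad(k\ge1).
\end{equation}
Indeed, for $k=1$ this is Eq.~\eqref{eq:order} with a constant vector $y$. For $k\ge2$, the sum is at most $\tr(G^2)\le\|G\|_\infty\tr G$.

The sharper bound needs an elementary inequality. If a qubit has Bloch vector $u$ and $Y$ is a Hermitian operator on other qubits, then
\begin{equation}\label{eq:cov}
|\Cov(\sigma_\alpha,Y)|:=|\langle\sigma_\alpha Y\rangle-\langle\sigma_\alpha\rangle\langle Y\rangle|\le\sqrt{(1-|u|^2)\langle Y^2\rangle}.
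\end{equation}
To see this, measure $Y$, and let $u'$ be the Bloch vector conditioned on the outcome $\lambda$. Since $\E u'=u$ and $|u'|\le1$, we have $\E|u'-u|^2\le1-|u|^2$. The covariance equals $\E[\lambda(u'-u)_\alpha]$, so Eq.~\eqref{eq:cov} follows from the Cauchy-Schwarz inequality.

Let $\beta_a^2=\sum_{b\ne a}G_{ab}^2$. If $\beta_a>0$, choose $y_a=0$ and $y_b=G_{ab}/\beta_a$ for $b\ne a$. Equations~\eqref{eq:order} and \eqref{eq:cov} and the Cauchy-Schwarz inequality give
\begin{equation}
\beta_a=\sum_{b\ne a}y_b\Gamma_{ab}-\E_i\sum_\alpha\Cov(\sigma^a_{i\alpha},Y_{i\alpha})
\le\eta+\sqrt{3(1-g_a)(3+\eta)}\le3\sqrt{1-g_a}+\tfrac32\eta .
\end{equation}
Hence $\beta_a^2\le9(1-g_a)+9\eta+3\eta^2$, which also holds if $\beta_a=0$.

Let $k\ge9$. For $g\in[0,1]$, the inequality of arithmetic and geometric means gives $1+g+\dots+g^{k-1}\ge kg^{(k-1)/2}\ge9g^{k-2}$. Multiplying by $1-g$ shows that $g^k+9g^{k-2}(1-g)\le1$. Since $|G_{ab}|^k\le G_{ab}^2(g_a^{k-2}+g_b^{k-2})/2$, we obtain
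\begin{equation}\label{eq:largek}
\sum_{a,b}(G_{ab})^k\le\sum_a\big(g_a^k+g_a^{k-2}\beta_a^2\big)\le(1+9\eta+3\eta^2)s\qquad(k\ge9).
\end{equation}

Equations~\eqref{eq:eta}, \eqref{eq:allk} and \eqref{eq:largek} show that $\E\sum_{a,b}(G_{ab})^k\le[1+\mc O(\xi)]c_ks$. Moreover $sk^2/n\le\xi^2$. Combining Eqs.~\eqref{eq:jensen}, \eqref{eq:rounding} and \eqref{eq:gram}, we arrive at
\begin{equation}
\sqrt{3^k\mc I}\le\sqrt{[1+\mc O(\xi)]c_ks}+\xi ,
\end{equation}
which implies Eq.~\eqref{eq:info}.

\section{Proof of Theorem 2 in the main text}

\subsection{The term proportional to $3^k$}

We may assume that the supremum in Eq.~\eqref{eq:lowervar} is finite. Let $\{M_x\}$ be the measurement, and let $\Pi$ project onto the symmetric subspace of the $N$ copies. For a Haar-random pure state $\psi$, put $\tau=\E_\psi\psi^{\otimes N}=\Pi/\tr\Pi$. Draw $x$ with probability $\tr(\tau M_x)$, and define $\omega_x=\Pi M_x\Pi/\tr(\Pi M_x)$. Then $\E_x\omega_x=\tau$, whose two-replica marginals are $(\id+\mathrm{SWAP})/[d(d+1)]\le2\,\id/d^2$. So Lemma~\ref{lem:info} applies with $s=N$.

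Pure states satisfy $\psi^t=\psi$, and the operators $\psi^{\otimes N}$ span all operators on the symmetric subspace. Unbiasedness therefore forces $\sum_x\hat o_P(x)\,\Pi M_x\Pi=\Pi A_P/N$. Consequently,
\begin{equation}
\E_x\big[\hat o_P(x)\tr(\omega_xA_P)\big]=\frac{\tr(\tau A_P^2)}{N}=1+\frac{N-1}{d+1}\ge1 .
\end{equation}
Averaging over $P$ and using the Cauchy-Schwarz inequality gives $\E_{x,P}[\hat o_P(x)^2]\ge1/\mc I$. Since $\E_\psi[\tr(P\psi)^2]=1/(d+1)$,
\begin{equation}
\E_{\psi,P}\Var(\hat o_P)\ge\frac{3^k}{[1+\mc O(\xi)]c_kN}-\frac1{d+1}.
\end{equation}
The subtracted term is at most $1/\sqrt n\le\xi\,3^k/(c_kN)$. This proves the first bound in Eq.~\eqref{eq:lowervar}.

\subsection{The term proportional to $t$}\label{sec:twolevel}

We use a two-level family of the kind introduced in Ref.~\cite{CWYZ}. Fix $P\in\mc P_k$ and unit vectors $\ket{e_\pm}$ with $P\ket{e_\pm}=\pm\ket{e_\pm}$. Let
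\begin{equation}
\rho_p=(1-p)\ket{e_+}\bra{e_+}+p\ket{e_-}\bra{e_-},\qquad h(p):=\tr(P\rho_p^t)=(1-p)^t-p^t .
\end{equation}
For $0\le p\le p_0:=1/(2t)$, we have $-h'(p)\ge t(1-p)^{t-1}\ge t/2$. These states commute, so any measurement of $\rho_p^{\otimes N}$ is a randomized function of $N$ Bernoulli variables with parameter $p$. At $p=p_0$, the Cram\'er-Rao inequality gives
\begin{equation}
\Var(\hat o_P)\ge\frac{h'(p_0)^2\,p_0(1-p_0)}{N}\ge\frac{t}{16N}.
\end{equation}

\section{Proof of Theorem 3 in the main text}

We bound $N$ by the two terms of Eq.~\eqref{eq:lowersamples} separately. Both arguments use the following consequence of data processing for the relative entropy. For probability measures $\mu,\nu$ and an event $A$,
\begin{equation}\label{eq:KL}
\KL(\mu\|\nu)\ge\mu(A)\log\frac1{\nu(A)}-\log2 .
\end{equation}

\subsection{The term proportional to $t$}

Take the states of Sec.~\ref{sec:twolevel} with $p_0=1/(2t)$ and $p_1=p_0-5\epsilon/t>0$. Then $h(p_1)-h(p_0)\ge5\epsilon/2$, so the protocol distinguishes the two states with error probability at most $\delta$. The relative entropy between the two Bernoulli laws is at most $(p_1-p_0)^2/[p_0(1-p_0)]\le100\epsilon^2/t$. By Eq.~\eqref{eq:KL},
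\begin{equation}
\frac{100N\epsilon^2}{t}\ge(1-\delta)\log\frac1\delta-\log2\ge\frac12\log\frac1\delta .
\end{equation}

\subsection{From pure states to mixed states}

The hard instances for the other term are highly mixed, so their powers are negligible. We therefore first use the correctness of the protocol on pure states, where $\rho^t=\rho$, to obtain a protocol for linear properties of mixed states. The reduction is modeled on random purification \cite{TWZ,PSTW}, but it must respect the limit of $s$ copies per round. For this we use a one-sided comparison of transcript probabilities, as Ref.~\cite{CCHL} does for single copies.

The comparison follows from Bombieri's inequality \cite{Bombieri}. In Gaussian form, it states that homogeneous complex polynomials $f_1,f_2$ in a standard complex Gaussian vector $z$ satisfy
\begin{equation}\label{eq:bombieri}
\E|f_1(z)f_2(z)|^2\ge\E|f_1(z)|^2\;\E|f_2(z)|^2 .
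\end{equation}

\begin{lemma}\label{lem:reduction}
Let $k\le n_1<n$, and suppose that $D:=2^{n-n_1}\ge10^3(N^2+L/\epsilon^2)/\delta^2$. Suppose that an $s$-replica protocol with at most $N$ copies estimates any $L$ weight-$k$ Pauli expectations of any $n$-qubit pure state to accuracy $\epsilon$, with failure probability at most $\delta$. Then some $s$-replica protocol with at most $N$ copies does the same for every $n_1$-qubit mixed state $\varrho$, with accuracy $2\epsilon$ and failure probability at most $2\delta$.
\end{lemma}

\begin{proof}
By adding trivial rounds, we may assume that the given protocol always uses exactly $N$ copies. Let $g$ be a centered circular complex Gaussian vector with covariance $\Sigma=\varrho\otimes\id_D/D$. Let $\Pi_m$ project onto the symmetric subspace of $m$ copies of $n$ qubits. Wick's formula gives
\begin{equation}
\E\big(\ket g\bra g\big)^{\otimes m}=\Phi_m(\varrho^{\otimes m}),\qquad
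\Phi_m(X):=m!\,\Pi_m\big(X\otimes\id_{D^m}/D^m\big)\Pi_m .
\end{equation}
The map $\Phi_m$ is completely positive. Its adjoint satisfies $\Phi_m^*(\id)=\sum_{\pi}D^{\mathrm{cyc}(\pi)-m}U_\pi$, where $U_\pi$ permutes the $m$ copies and $\mathrm{cyc}(\pi)$ counts cycles. The norm of this operator is at most
\begin{equation}
\kappa_m:=\prod_{j=0}^{m-1}(1+j/D)\le e^{m^2/(2D)} .
\end{equation}
So $\Phi_m/\kappa_m$ is a trace-nonincreasing quantum operation. Together with Jensen's inequality, this also shows that $1\le\E|g|^{2m}\le\kappa_m$.

Whenever the given protocol requests $m$ copies, the new protocol applies $\Phi_m/\kappa_m$ to $\varrho^{\otimes m}$. It aborts if the operation fails, and otherwise performs the requested measurement. A round aborts with probability at most $1-1/\kappa_m\le m^2/(2D)$. The total abort probability is thus at most $N^2/(2D)$.

Consider a complete transcript $x$, whose $r$-th round has measurement element $M_r$ on $m_r$ copies. Each function $\bra g^{\otimes m_r}M_r\ket g^{\otimes m_r}$ is a sum of squared moduli of homogeneous polynomials in $z$, where $g=\Sigma^{1/2}z$. Repeated use of Eq.~\eqref{eq:bombieri} gives
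\begin{equation}\label{eq:domination}
\Pr\nolimits_{\rm new}(x|\varrho)\le\prod_r\E\,\bra g^{\otimes m_r}M_r\ket g^{\otimes m_r}
\le\E\prod_r\bra g^{\otimes m_r}M_r\ket g^{\otimes m_r}
=\E\big[|g|^{2N}\Pr\nolimits_{\rm old}(x|\psi_g)\big],
\end{equation}
where $\psi_g=\ket g\bra g/|g|^2$.

Given the list, extend each $P_l$ by the identity and use the original post-processing. Call $g$ bad if $|\tr(P_l\psi_g)-\tr(P_l\varrho)|>\epsilon$ for some $l$. In that case, $\bra gA\ket g>0$ for one of the $2L$ operators $A=\pm[P_l-\tr(P_l\varrho)\id]-\epsilon\id$. Each such quadratic form has mean $-\epsilon$ and variance $\tr(A\Sigma A\Sigma)\le9\tr(\Sigma^2)\le9/D$. By Chebyshev's inequality, $\Pr(g\text{ bad})\le18L/(D\epsilon^2)$.

If $g$ is not bad, an error above $2\epsilon$ for $\varrho$ is an error above $\epsilon$ for $\psi_g$. Equation~\eqref{eq:domination} and the Cauchy-Schwarz inequality therefore bound the failure probability of the new protocol by
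\begin{equation}
\frac{N^2}{2D}+\delta\kappa_N+\sqrt{\kappa_{2N}\,\frac{18L}{D\epsilon^2}}\le2\delta .
\end{equation}
\end{proof}

\subsection{The term proportional to $3^k$}

We may assume that $N\le3^k\log(L/\delta)/\epsilon^2$, since otherwise there is nothing to prove. Set $n_1=\lceil n/2\rceil$. For a large enough $C$, Eq.~\eqref{eq:largen} implies the hypothesis of Lemma~\ref{lem:reduction}, as well as $n_2:=n_1-k(L-1)\ge k9^ks^2$. From now on we analyze the mixed-state protocol given by that lemma.

Draw $P_1,\dots,P_L$ uniformly among the lists of weight-$k$ Pauli operators on $n_1$ qubits with pairwise disjoint supports. Independently, draw a uniform index $l$. With $\theta=5\epsilon$, define the states
\begin{equation}
\varrho_*=2^{-n_1}\prod_j(\id+\theta P_j),\qquad\varrho_l=2^{-n_1}\prod_{j\ne l}(\id+\theta P_j).
\end{equation}
All listed expectations equal $\theta$, except that $\tr(P_l\varrho_l)=0$. Consider the event that $l$ is the only index whose estimate is below $\theta/2$. Under $\varrho_l$, it has probability at least $1-2\delta$. Under $\varrho_*$, these events are disjoint failures for different $l$, so their average probability is at most $2\delta/L$. Let $\mu_l$ and $\mu_*$ be the laws of the transcript under the two states. Applying Eq.~\eqref{eq:KL} to the joint law of the list, the index and the transcript gives
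\begin{equation}\label{eq:KLlower}
\E\KL(\mu_l\|\mu_*)\ge(1-2\delta)\log\frac L{2\delta}-\log2\ge\frac14\log\frac L\delta .
\end{equation}

For an upper bound, fix $l$ and all $P_j$ with $j\ne l$. Then $P=P_l$ is a uniform weight-$k$ Pauli operator on the $n_2$ unoccupied qubits, and $\mu_l$ does not depend on it. In the chain rule for $\KL(\mu_l\|\mu_*)$, we may therefore average over $P$ separately in each round, with the preceding outcomes fixed.

Consider a round on $m\le s$ copies. The occupied qubits have the same state under both hypotheses, and we absorb them into the measurement. This leaves a measurement $\{M_x\}$, independent of $P$, on $m$ copies of either $2^{-n_2}\id$ or $2^{-n_2}(\id+\theta P)$. Let $q_0$ and $q_P$ be the two outcome distributions, and put $\omega_x=M_x/\tr M_x$. Under $q_0$, the states $\omega_x$ average to the maximally mixed state, so Lemma~\ref{lem:info} applies. The likelihood ratio is $q_P(x)/q_0(x)=1+\chi_P(x)$, where
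\begin{equation}
\chi_P(x)=\theta\tr(\omega_xA_P)+\tr(\omega_xE_P),\qquad
E_P=\sum_{\substack{\mc S\subseteq\{1,\dots,m\}\\|\mc S|\ge2}}\theta^{|\mc S|}\prod_{a\in\mc S}P^{(a)} .
\end{equation}
The assumption on $\epsilon$ gives $s\theta\le1/5$ and $s\theta^2\le3^{-k}$. In particular, $|\chi_P|\le(1+\theta)^m-1\le1/2$. In this range, $-\log(1+\chi)\le-\chi+\chi^2$. Since $\E_{q_0}\chi_P=0$, it follows that $\KL(q_0\|q_P)\le\E_{q_0}\chi_P^2$.

The terms of $E_P$ are distinct Pauli operators, so
\begin{equation}
\E_{q_0}\big[\tr(\omega_xE_P)^2\big]\le\E_{q_0}\tr(\omega_xE_P^2)=(1+\theta^2)^m-1-m\theta^2\le m^2\theta^4\le m\theta^23^{-k}.
\end{equation}
Together with Lemma~\ref{lem:info}, this yields
\begin{equation}
\E_P\KL(q_0\|q_P)\le2\theta^2\mc I+2m\theta^23^{-k}=\mc O(m\epsilon^23^{-k}).
\end{equation}
The round sizes $m$ sum to at most $N$ on every transcript. The chain rule thus gives $\E\KL(\mu_l\|\mu_*)=\mc O(N\epsilon^23^{-k})$. Comparison with Eq.~\eqref{eq:KLlower} shows that $N=\Omega(3^k\log(L/\delta)/\epsilon^2)$, and Theorem~\ref{th:samples} follows.

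\end{document}
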